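# The optimal local rate of decentralized non-convex optimization over graph covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized SQP methods can converge quadratically in their outer iterations, but every outer iteration hides many communication rounds. We determine the best possible local convergence factor per round. Consider a non-convex program with pairwise linear coupling and a regular local minimizer, together with all finite covers of its coupling graph, i.e., all networks built from copies of the same subsystems with the same local wiring. If the KKT matrices of these networks have uniformly bounded inverses, then the optimal worst-case factor for the Euclidean primal-dual error is the feasibility threshold $r^\star$ of a linear matrix inequality with one block per subsystem. No deterministic decentralized method beats $r^\star$, even with unlimited messages and any size-independent number of global bits. Every factor above $r^\star$ is achieved by a single-loop combination of SQP and Peaceman–Rachford ADMM, whose symmetric, possibly indefinite penalty matrices are computed offline at the nominal solution. We also characterize uniform invertibility by a hidden convexity of the subsystems.

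## I. Introduction

In optimal power flow and distributed Model Predictive Control (MPC), subsystems solve a non-convex Nonlinear Program (NLP) by exchanging messages with their neighbors. Stomberg, Engelmann, and Faulwasser [1] do so by Sequential Quadratic Programming (SQP), with the Alternating Direction Method of Multipliers (ADMM) as inner solver. Their method converges locally, and up to q-quadratically in the outer iterations. A fixed and sufficiently large number of inner iterations still gives q-linear convergence [2], and the iteration counts observed in [3] hardly depend on the network size.

These results leave open how fast a decentralized method can be *per communication round*. In [1], the ADMM penalty is tuned by trial, and a competing method which communicates two global scalars per iteration, cf. [4], converges faster. Could a better penalty, larger messages, global scalars, or an entirely different algorithm do substantially better?

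Previous answers fall into three groups: a) optimal tuning within a fixed family of algorithms; b) lower bounds for classes of convex problems; and c) upper bounds which exploit the graph structure.

In group a), metrics, edge weights, and relaxation parameters of ADMM are optimized for convex problems [5]–[7]. This does not exclude faster methods outside the family. The bounds in group b) apply to broad families of methods [8], [9]. However, they rely on specially constructed objectives and do not determine the rate for given subsystems. Group c) includes the exponential decay of sensitivity [10] and message-passing schemes [11]. For convex Quadratic Programs (QPs) on trees, penalty matrices obtained from a Kalman-type recursion give finite termination [12]. On graphs with cycles this choice can be far from optimal, as Section IV shows.

On one fixed network, the question has a trivial answer if messages are unlimited, because the subsystems can flood all data. We therefore ask for guarantees which do not deteriorate when more copies of the same subsystems are connected in the same way. Such networks are the covers of the coupling graph. They are a standard tool for studying local algorithms [13], [14], and any guarantee which depends only on local constants applies to all of them.

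We make three contributions, each for a nominal solution which satisfies the standard regularity conditions. First, we define a number $r^\star\in[0,1]$ by a Linear Matrix Inequality (LMI). We prove that $r^\star<1$ holds exactly when the Karush-Kuhn-Tucker (KKT) matrices of all covers have uniformly bounded inverses. This forces a version of the strengthened second-order condition of [1]. Second, if $r^\star<1$, we construct penalty matrices for which one ADMM-type iteration per SQP step converges locally with any prescribed factor above $r^\star$, uniformly over all covers. Third, we prove in the same setting that no deterministic decentralized method achieves a factor below $r^\star$ uniformly over all covers. To our knowledge, such a problem-specific characterization has not been published even for convex QPs.

Several ingredients are known. For symmetric positive definite penalties and exact subproblem solutions, our iteration is the primal-dual method of multipliers [15], which is the Peaceman–Rachford form of ADMM [16]. Different penalties at the two ends of a link appear in optimized Schwarz methods [17]. For $r=1$, our LMI is a dissipativity condition of the type that Langbort, Chandra, and D'Andrea relate to lossless interconnections [18]. The new points are that the discounted LMI gives the exact optimal rate, and that its solutions can always be converted into penalty matrices.

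Section II fixes the problem class and defines $r^\star$. Section III presents the method and proves its optimality. Section IV solves an example in closed form.

*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|z\|_W^2\doteq z^\top Wz$. Stacked vectors are written as $(x,y)$, and $J\doteq\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. Constants in $O(\cdot)$ never depend on the cover. We repeatedly use that real matrices of equal size with $VV^\top=\tilde V\tilde V^\top$ satisfy $V=\tilde VU$ for some orthogonal $U$.

## II. Problem statement and preliminaries

Let $\mathcal G=(\mathcal S,\mathcal E)$ be a connected simple graph with $\mathcal S=\{1,\dots,S\}$, $S\ge2$, and neighbor sets $\mathcal N_i$. We study the NLP

$$
\begin{aligned}
\min_{x_1,\dots,x_S}\quad&\sum_{i\in\mathcal S}f_i(x_i)+\sum_{\{i,j\}\in\mathcal E,\ i<j}a_{ij}^\top E_{ij}x_i\\
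\text{subject to}\quad&g_i(x_i)=0,\quad h_i(x_i)\le0&&\forall i\in\mathcal S,\\
&E_{ij}x_i-E_{ji}x_j=c_{ij}&&\forall\{i,j\}\in\mathcal E,\ i<j.
\end{aligned}\tag{1}
$$

The functions $f_i,g_i,h_i$ are three times continuously differentiable and may be non-convex. Link $\{i,j\}$ carries $m_{ij}=m_{ji}\geq1$ coupling constraints. We set $m_i\doteq\sum_{j\in\mathcal N_i}m_{ij}$, so there are $n_c\doteq\frac12\sum_im_i$ coupling constraints in total. The *link data* are $d_{ij}\doteq(c_{ij},a_{ij})$ and $d_{ji}\doteq-d_{ij}$ for $i<j$. The *nominal* NLP has $d=0$.

Subsystem $i$ stores $p_i\doteq(x_i,\nu_i,\mu_i,(\lambda_{ij})_{j\in\mathcal N_i})$. Let $\sigma_{ij}\doteq\operatorname{sign}(j-i)$ and

$$
F_i(p_i)\doteq\begin{bmatrix}\nabla f_i(x_i)+\nabla g_i(x_i)\nu_i+\nabla h_i(x_i)\mu_i+\sum_j\sigma_{ij}E_{ij}^\top\lambda_{ij}\\ g_i(x_i)\\ \min(-h_i(x_i),\mu_i)\end{bmatrix},\qquad C_{ij}p_i\doteq\begin{bmatrix}E_{ij}x_i\\ \lambda_{ij}\end{bmatrix}.
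$$

The KKT conditions of (1) are

$$
F_i(p_i)=0,\qquad C_{ij}p_i-C_{ji}p_j=d_{ij}\qquad\forall i\in\mathcal S,\ j\in\mathcal N_i.\tag{2}
$$

For $i<j$, the multiplier of the coupling constraint is $\lambda_{ji}$, and $\lambda_{ij}=\lambda_{ji}+a_{ij}$.

Let $p^\star$ be a KKT point of the nominal NLP. At $p^\star$, denote by $H_i$ the Hessian of $f_i+\nu_i^\top g_i+\mu_i^\top h_i$. Denote by $G_i$ the Jacobian of $g_i$ and of the active components of $h_i$.

**Assumption 1 (Regular minimizer).** The point $p^\star$ satisfies strict complementarity and the Linear Independence Constraint Qualification (LICQ). Moreover, $\sum_is_i^\top H_is_i>0$ for all $s\neq0$ with $G_is_i=0$ and $E_{ij}s_i=E_{ji}s_j$ for all $i\in\mathcal S$, $j\in\mathcal N_i$. $\square$

Under Assumption 1, $F_i$ is twice continuously differentiable near $p_i^\star$, and the Jacobian of (2) at $p^\star$ is invertible [19, Ch. 16]. Let $A_i\doteq\nabla F_i(p_i^\star)^\top$ and $\mathcal L_i\doteq\ker A_i$. With active and inactive index sets $\mathcal A_i$ and $\mathcal I_i$, a vector $u=(s,\nu,\mu,\lambda)$ lies in $\mathcal L_i$ if and only if

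$$
H_is+G_i^\top(\nu,\mu_{\mathcal A_i})+\sum_j\sigma_{ij}E_{ij}^\top\lambda_{ij}=0,\qquad G_is=0,\qquad\mu_{\mathcal I_i}=0.\tag{3}
$$

Invertibility has two consequences. The matrix $A_i$ has full row rank, so $\dim\mathcal L_i=m_i$. Furthermore, the map $u\mapsto(C_{ij}u)_{j\in\mathcal N_i}$ is injective on $\mathcal L_i$.

### A. Covers and decentralized methods

**Definition 1 (Cover).** A cover of $\mathcal G$ is a finite connected graph $\mathcal H$ together with a map $\pi$ from its nodes to $\mathcal S$ which sends the neighbors of each node $v$ bijectively onto $\mathcal N_{\pi(v)}$. $\square$

Every cover carries an NLP of the form (1), in which node $v$ is a copy of subsystem $\pi(v)$. Symbols such as $F_v$, $C_{vw}$, and $\sigma_{vw}$ refer to $\pi(v)$ and $\pi(w)$, but each link of $\mathcal H$ has its own data $d_{vw}=-d_{wv}$. The vector $d$ lists each link once, and $|\mathcal H|$ is the number of nodes.

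Copying $p^\star$ gives a KKT point on $\mathcal H$ for $d=0$, again denoted by $p^\star$. The Jacobian of (2) at this point is the square matrix

$$
K_{\mathcal H}u\doteq\big((A_vu_v)_v,\,Du\big),\qquad(Du)_{vw}\doteq C_{vw}u_v-C_{wv}u_w .
$$

**Assumption 2 (Uniform regularity).** There is a constant $\kappa$ such that $K_{\mathcal H}$ is invertible with $\|K_{\mathcal H}^{-1}\|\le\kappa$ for every cover $\mathcal H$. $\square$

Theorem 1 below characterizes this assumption. The nonlinear part of (2) is block diagonal, so its Jacobian has a local Lipschitz constant independent of $\mathcal H$. Under Assumption 2, the inverse function theorem thus gives a locally unique KKT point $p(d)$ for all $d$ in a ball whose radius is independent of $\mathcal H$. It satisfies

$$
\|p(d)-p^\star\|\le2\kappa\|d\|,\qquad p(d)=p^\star+K_{\mathcal H}^{-1}(0,d)+O(\|d\|^2).\tag{4}
$$

**Definition 2 (Decentralized method).** Let $d^{v,t}$ collect the data of all links with an endpoint within distance $t$ of $v$. A *$t$-round method with $n_b$ global bits* on $\mathcal H$ returns

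$$
\hat p_v(d)=\phi_v\big(\chi(d),d^{v,t}\big)
$$

at each node $v$. Here, $\chi$ is an arbitrary function with at most $2^{n_b}$ values and the maps $\phi_v$ are measurable. The *error* of the method is

$$
\limsup_{d\to0}\ \|\hat p(d)-p(d)\|/\|d\|.\qquad\square
$$

This model is generous. All maps may depend on $\mathcal H$, on the nominal NLP, and on $p^\star$. Memory, computation, and message sizes are unlimited. The bits $\chi(d)$ come from a coordinator who sees all data, so they cover convergence flags as well as global floating-point step sizes and inner products.

### B. The rate inequality

Assign a matrix $W_{ij}\succeq0$ of size $2m_{ij}$ to each ordered pair of neighbors. For $r>0$, consider the LMI

$$
\sum_{j\in\mathcal N_i}\|C_{ij}u\|^2_{W_{ij}}<r^2\sum_{j\in\mathcal N_i}\|C_{ij}u\|^2_{W_{ji}}\qquad\forall u\in\mathcal L_i\setminus\{0\},\ \forall i\in\mathcal S.\tag{5}
$$

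One may think of $W_{ij}$ as measuring the error which travels from $i$ to $j$. We define

$$
r^\star\doteq\inf\{r>0\mid\text{(5) is feasible}\}.
$$

**Lemma 1 (Dual certificate).** Let Assumption 1 hold and let $r>0$. Then (5) is feasible if and only if $r>r^\star$. It is infeasible if and only if there are matrices $X_i\succeq0$, not all zero and with range in $\mathcal L_i$, such that

$$
X_{ij}\succeq r^2X_{ji}\quad\forall i\in\mathcal S,\ j\in\mathcal N_i,\qquad\text{where }X_{ij}\doteq C_{ij}X_iC_{ij}^\top.\tag{6}
$$

Moreover, $r^\star\le1$, and $r^\star=0$ if $\mathcal G$ is a tree. $\square$

*Proof.* Feasibility is an open condition which is monotone in $r$. This gives the first claim.

As $W$ varies, the tuples of quadratic forms "left side minus right side of (5)" on $\mathcal L_1,\dots,\mathcal L_S$ form a convex cone. By separation, this cone misses the open cone of negative definite tuples if and only if some nonzero tuple $X_i\succeq0$ with ranges in $\mathcal L_i$ satisfies

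$$
\sum_i\sum_{j\in\mathcal N_i}\operatorname{tr}\big((X_{ij}-r^2X_{ji})W_{ij}\big)\ge0\qquad\forall W\succeq0 .
$$

This is (6). The choice $W_{ij}=I$ is feasible for every $r>1$ by the injectivity noted after (3).

Finally, (6) implies $C_{ij}\operatorname{range}X_i=C_{ji}\operatorname{range}X_j$. On a tree, a nonzero vector in some $\operatorname{range}X_i$ could thus be extended link by link to a null vector of $K_{\mathcal G}$. This is impossible. $\blacksquare$

## III. Rate-optimal decentralized SQP

The method uses one symmetric penalty matrix $R_{ij}\in\mathbb R^{m_{ij}\times m_{ij}}$ for each ordered pair of neighbors. Let $B_{ij}\doteq[-R_{ij}\ \ \sigma_{ij}I]$. On a cover, all copies of a link use the same penalties.

---

**Algorithm 1: Single-loop decentralized SQP**

1. Initialization: $k=0$ and $p_i^0$ for all subsystems $i$.
2. Each subsystem $j$ sends $b_{ij}^k\doteq B_{ij}(C_{ji}p_j^k+d_{ij})$ to each neighbor $i$.
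3. Each subsystem $i$ obtains $p_i^{k+1}$ from the square linear system
$$
F_i(p_i^k)+\nabla F_i(p_i^k)^\top(p_i^{k+1}-p_i^k)=0,\qquad B_{ij}C_{ij}p_i^{k+1}=b_{ij}^k\quad\forall j\in\mathcal N_i .
$$
4. Set $k\leftarrow k+1$ and go to Step 2.

---

Eliminating $\lambda_{ij}$ shows that Step 3 is one Newton-type SQP step for the objective

$$
f_i(x_i)+\sum_{j\in\mathcal N_i}\Big(b_{ij}^{k\top}E_{ij}x_i+\tfrac12x_i^\top E_{ij}^\top R_{ij}E_{ij}x_i\Big)
$$

under the constraints of subsystem $i$. For $d=0$, the messages obey

$$
b_{ji}^{k+1}=-b_{ij}^k-(R_{ij}+R_{ji})E_{ij}x_i^{k+1}.
$$

With $R_{ij}=R_{ji}=\rho I$, this is the Peaceman–Rachford update. Averaging it with the previous message gives ADMM [16].

### A. Penalty design

The search for good penalties is non-convex, and (5) is a convex relaxation of it. The next lemma shows that this relaxation is exact.

**Lemma 2 (From weights to penalties).** Let Assumption 1 hold and let $r^\star<r<1$. Then there are symmetric matrices $R_{ij}$ and invertible matrices $\Gamma_{ij}$ such that $T_{ij}\doteq\Gamma_{ij}B_{ij}$ satisfies

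$$
\sum_{j\in\mathcal N_i}\|T_{ji}C_{ij}u\|^2<r^2\sum_{j\in\mathcal N_i}\|T_{ij}C_{ij}u\|^2\qquad\forall u\in\mathcal L_i\setminus\{0\},\ \forall i\in\mathcal S.\quad\square\tag{7}
$$

*Proof.* In (a), we determine the inertia of the solutions of (5). In (b) and (c), we use the symmetry of the Hessians to find a self-dual solution. In (d) and (e), we read off the penalties. Part (b) adapts the dualization lemma of robust control [20], and (c) is in the spirit of self-dual storage functions for reciprocal systems [21].

Let $\mathcal M_i\doteq\{(C_{ij}u)_j\mid u\in\mathcal L_i\}\subset\mathbb R^{2m_i}$, which has dimension $m_i$. Let $\mathcal Q$ be the convex cone of all tuples of symmetric matrices $(Q_{ij})$ such that

$$
Q_i\doteq\operatorname{diag}(Q_{ij})_{j\in\mathcal N_i}\ \text{is negative definite on }\mathcal M_i,\qquad Q_{ij}+r^2Q_{ji}\succeq0
$$

for all $i$ and $j\in\mathcal N_i$. If $W$ solves (5), then $Q_{ij}=W_{ij}-r^2W_{ji}$ defines an element of $\mathcal Q$.

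(a) Let $Q\in\mathcal Q$ and fix a link. The positive semidefinite matrices $Q_{ij}+r^2Q_{ji}$ and $Q_{ji}+r^2Q_{ij}$ can be diagonalized simultaneously by congruence. As $r<1$, there is hence an invertible $Z=[z_1\ \cdots\ z_{2m_{ij}}]$ with

$$
Z^\top Q_{ij}Z=\operatorname{diag}(\alpha_k),\quad Z^\top Q_{ji}Z=\operatorname{diag}(\beta_k),\quad\alpha_k+r^2\beta_k\ge0,\quad\beta_k+r^2\alpha_k\ge0.\tag{8}
$$

For each $k$, at most one of $\alpha_k,\beta_k$ is negative. Summing over all links, the matrices $Q_i$ together have at most $2n_c$ negative eigenvalues. On the other hand, each $Q_i$ has at least $m_i$ negative eigenvalues, and $\sum_im_i=2n_c$.

Both counts are therefore tight. Each $Q_i$ has exactly $m_i$ negative eigenvalues, and exactly one of $\alpha_k,\beta_k$ is negative. By (8), the other is positive. In particular, every $Q_{ij}$ is invertible.

(b) We claim that $Q_{ij}^\dagger\doteq JQ_{ij}^{-1}J$ also defines an element of $\mathcal Q$. First,

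$$
Q_{ij}^\dagger+r^2Q_{ji}^\dagger=(JZ)\operatorname{diag}\Big(\frac{\beta_k+r^2\alpha_k}{-\alpha_k\beta_k}\Big)(JZ)^\top\succeq0 .
$$

Next, take $u,\tilde u\in\mathcal L_i$. Multiply the first equation of (3) for $u$ by $\tilde s^\top$, do the same with the roles exchanged, and subtract. Since $H_i$ is symmetric, this yields

$$
\sum_j\sigma_{ij}(C_{ij}u)^\top JC_{ij}\tilde u=0 .
$$

Counting dimensions gives $\mathcal M_i^\perp=J_i\mathcal M_i$ with $J_i\doteq\operatorname{diag}(\sigma_{ij}J)_j$. By the inertia found in (a), $Q_i$ is positive definite on the $Q_i$-orthogonal complement of $\mathcal M_i$, which is $Q_i^{-1}J_i\mathcal M_i$. Thus $J_i^\top Q_i^{-1}J_i=-Q_i^\dagger$ is positive definite on $\mathcal M_i$. This proves the claim.

(c) Let $\Omega_{ij}\doteq JQ_{ij}$, so that $JQ_{ij}^\dagger=\Omega_{ij}^{-1}$. By (a) and (b), the convex cone $J\mathcal Q$ consists of tuples of invertible matrices and is closed under inversion. It therefore contains $(\Omega+\tau^2\Omega^{-1})^{-1}$ for all $\tau>0$. In particular, no $\Omega_{ij}$ has an eigenvalue on the imaginary axis. For such matrices, the matrix sign function

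$$
\operatorname{sign}(\Omega_{ij})=\frac2\pi\int_0^\infty(\Omega_{ij}+\tau^2\Omega_{ij}^{-1})^{-1}\,\mathrm d\tau
$$

is well defined and its square is $I$ [22, Ch. 5]. Integration preserves the inequalities which define $\mathcal Q$. We may thus replace $Q_{ij}$ by $J^{-1}\operatorname{sign}(\Omega_{ij})$ and assume from now on that $Q_{ij}JQ_{ij}=-J$ for all ordered pairs.

(d) Apply (8) to this $Q$. The matrix $\Psi\doteq-Q_{ji}^{-1}Q_{ij}$ satisfies $\Psi^\top J\Psi=J$ and $\Psi z_k=\psi_kz_k$ with $\psi_k\doteq-\alpha_k/\beta_k$. Hence

$$
z_k^\top Jz_l=\psi_k\psi_l\,z_k^\top Jz_l .
$$

By (8), $\psi_k>1$ if $\alpha_k>0$, and $0<\psi_k<1$ if $\beta_k>0$. The form $z^\top J\tilde z$ therefore vanishes on the span of each of these two groups of vectors. Such a span has dimension at most $m_{ij}$, so both groups have exactly $m_{ij}$ elements.

For $z=\sum_k\zeta_kz_k$, define

$$
T_{ji}z\doteq(\sqrt{\alpha_k}\,\zeta_k)_{k:\,\alpha_k>0},\qquad T_{ij}z\doteq(\sqrt{\beta_k}\,\zeta_k)_{k:\,\beta_k>0}.
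$$

Then (8) gives $T_{ji}^\top T_{ji}-r^2T_{ij}^\top T_{ij}\preceq Q_{ij}$, and likewise with $i$ and $j$ exchanged. This proves (7).

(e) Write $T_{ij}=[T'\ \ T'']$ with square blocks. By (d), the row space of $T_{ij}$ is $J\ker T_{ij}$. Hence $T_{ij}JT_{ij}^\top=0$, i.e., $T'T''^\top$ is symmetric. It follows that

$$
(T''+\mathrm iT')(T''+\mathrm iT')^*=T_{ij}T_{ij}^\top\succ0,
$$

so the polynomial $\tau\mapsto\det(T''+\tau T')$ is not zero. Replace $T''$ by $T''+\tau T'$ for a suitable small real $\tau$. This makes $T''$ invertible, keeps $T'T''^\top$ symmetric, and preserves the strict inequality (7). Now $R_{ij}\doteq-\sigma_{ij}(T'')^{-1}T'$ is symmetric, and $T_{ij}=\Gamma_{ij}B_{ij}$ with $\Gamma_{ij}\doteq\sigma_{ij}T''$. $\blacksquare$

### B. Local convergence

**Lemma 3 (Convergence on all covers).** Let Assumption 1 hold and let $r^\star<r<1$. Then Assumption 2 holds. Moreover, there are symmetric penalties $R_{ij}$ and constants $\varepsilon,c_1>0$ with the following property. On every cover, if $\|d\|\le\varepsilon$ and $\|p^0-p^\star\|\le\varepsilon$, then Algorithm 1 is well defined and

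$$
\|p^k-p(d)\|\le c_1r^k\|p^0-p(d)\|\qquad\forall k\ge0.\quad\square\tag{9}
$$

*Proof.* We treat the linearized iteration in (a) and the nonlinear remainder in (b).

(a) Apply Lemma 2 with some $r_0\in(r^\star,r)$. Inequality (7) is strict on $\ker A_i$. By compactness of the unit sphere, there is thus a $\gamma>0$ such that

$$
\sum_j\|T_{ji}C_{ij}u\|^2<r_0^2\|P_iu\|^2\quad\forall u\ne0,\qquad\text{where }P_iu\doteq\big(\gamma A_iu,(T_{ij}C_{ij}u)_j\big).
$$

In particular, the square matrices $P_i$ are invertible. On a cover, let $P\doteq\operatorname{diag}(P_v)$ and $(\Lambda e)_v\doteq(0,(T_{vw}C_{wv}e_w)_w)$. Summing the last inequality over all nodes gives

$$
\|\Lambda e\|\le r_0\|Pe\|\qquad\forall e.\tag{10}
$$

The blocks of $(P-\Lambda)e$ are $\gamma A_ve_v$ and $T_{vw}(C_{vw}e_v-C_{wv}e_w)$. Hence

$$
(1-r_0)\|Pe\|\le\|(P-\Lambda)e\|=O(\|K_{\mathcal H}e\|),
$$

which proves Assumption 2.

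(b) Let $e^k\doteq p^k-p(d)$. Suppose that $p^k$ and $p(d)$ lie within a small distance $\delta$ of $p^\star$. Since $p(d)$ solves (2), Step 3 is equivalent to

$$
\nabla F_v(p_v^k)^\top e_v^{k+1}=\nabla F_v(p_v^k)^\top e_v^k-F_v(p_v^k),\qquad T_{vw}C_{vw}e_v^{k+1}=T_{vw}C_{wv}e_w^k .
$$

The first right-hand side is $O(\|e_v^k\|^2)$, and $\nabla F_v(p_v^k)^\top=A_v+O(\delta)$. The system is therefore uniquely solvable, and (10) yields

$$
(1-O(\delta))\|Pe^{k+1}\|\le(r_0+O(\delta))\|Pe^k\|.
$$

Fix $\delta$ so small that this implies $\|Pe^{k+1}\|\le r\|Pe^k\|$. The constant $c_1\doteq\|P\|\|P^{-1}\|$ does not depend on the cover. Choose $\varepsilon$ such that (4) applies and $(c_1(1+2\kappa)+2\kappa)\varepsilon\le\delta$. By induction, all iterates then stay within distance $\delta$ of $p^\star$ and satisfy (9). $\blacksquare$

### C. Uniform regularity and hidden convexity

Dual certificates lead to fictitious networks whose links are twisted by orthogonal matrices. To obtain actual covers, we approximate these matrices by permutations. The next lemma is an elementary variant of an approximation result for free groups by Lubotzky and Shalom [23].

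**Lemma 4 (Permutation models).** For each link of $\mathcal G$, let $U_{ij}=U_{ji}^\top$ be an orthogonal $M\times M$ matrix, and let $\delta>0$. Then there are an integer $N$, a matrix $\Xi\in\mathbb R^{M\times N}$, and $N\times N$ permutation matrices $\Pi_{ij}=\Pi_{ji}^\top$ such that

$$
\|\Xi\Xi^\top-I\|\le\delta,\qquad\|U_{ij}\Xi-\Xi\Pi_{ij}\|\le\delta.\qquad\square
$$

*Proof.* Let $\Xi\doteq N^{-1/2}[\xi_1\ \cdots\ \xi_N]$ with independent standard Gaussian vectors $\xi_n$. Almost surely, $\Xi\Xi^\top\to I$ as $N\to\infty$. Also almost surely, the empirical measures of $(\xi_n)$ and of $(U_{ij}\xi_n)$ converge weakly and with second moments to the same Gaussian law. Their quadratic Wasserstein distance thus tends to zero [24, Theorem 6.9].

By Birkhoff's theorem, this distance equals the minimum of $\|U_{ij}\Xi-\Xi\Pi\|_F$ over all permutation matrices $\Pi$. Choose a minimizer $\Pi_{ij}$ for each $i<j$. Multiplying by $U_{ij}^\top$ on the left and by $\Pi_{ij}^\top$ on the right gives the bound for $(j,i)$. $\blacksquare$

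**Theorem 1 (Characterization of uniform regularity).** Under Assumption 1, the following statements are equivalent.

i) $r^\star<1$.

ii) Assumption 2 holds.

iii) LICQ holds uniformly, i.e., the Jacobians of the active constraints at $p^\star$ have right inverses whose norms are bounded over all covers. In addition, there are symmetric matrices $S_{ij}=-S_{ji}$ such that $H_i+\sum_jE_{ij}^\top S_{ij}E_{ij}$ is positive definite on $\ker G_i$ for all $i\in\mathcal S$. $\square$

*Proof.* Lemma 3 shows that i) implies ii). We prove the converse in (a). Then, we derive iii) from i) in (b), and ii) from iii) in (c).

(a) Suppose that $r^\star=1$. Lemma 1 gives a nonzero tuple $X_i=V_iV_i^\top$ with $X_{ij}=X_{ji}$, where we take all $V_i$ with the same number of columns. Hence $C_{ij}V_i=C_{ji}V_jU_{ji}$ for orthogonal matrices $U_{ji}=U_{ij}^\top$.

Apply Lemma 4. Form a graph on the nodes $(i,n)$, $1\le n\le N$, by joining $(i,n)$ to $(j,n')$ if $\Pi_{ji}$ maps the $n$th unit vector to the $n'$th. Let $u_{(i,n)}\in\mathcal L_i$ be the $n$th column of $V_i\Xi$. Then $\|Du\|=O(\delta)$ and $\|u\|^2\ge(1-\delta)\sum_i\operatorname{tr}X_i$. Each connected component is a cover, and on at least one of them $K_{\mathcal H}$ has a singular value of size $O(\delta)$. Since $\delta$ is arbitrary, ii) fails.

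(b) Let i) hold, and hence ii). A block of $K_{\mathcal H}^{-1}$ provides the required right inverse, up to signs.

For complex unitary $M\times M$ matrices $U_{ij}=U_{ji}^*$, consider tuples of complex matrices $s_i$ with $M$ columns. Define

$$
\mathcal T(U)\doteq\{s\mid G_is_i=0\ \ \forall i,\quad E_{ij}s_i=E_{ji}s_jU_{ji}\ \ \forall\{i,j\}\in\mathcal E,\ i<j\},\qquad\mathcal J(s)\doteq\sum_i\operatorname{tr}(s_i^*H_is_i).
$$

The homogeneous KKT system of $\mathcal J$ under these constraints is $A_iu_i=0$, $C_{ij}u_i=C_{ji}u_jU_{ji}$. Unitary factors preserve Frobenius norms, so (10) also holds for these twisted links. Therefore, the system has only the zero solution.

It follows that the constraints are linearly independent and that $\mathcal J$ is non-degenerate on $\mathcal T(U)$. The subspace $\mathcal T(U)$ thus depends continuously on $U$, and the inertia of $\mathcal J$ on it is locally constant. The unitary group is connected, and $\mathcal J$ is positive definite on $\mathcal T(I)$ by Assumption 1. Hence $\mathcal J$ is positive definite on every $\mathcal T(U)$.

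Suppose that no suitable $S_{ij}$ exist. Separation then gives a nonzero tuple $s_is_i^\top$ with real $s_i$, a common number of columns, and $G_is_i=0$, such that

$$
\mathcal J(s)+\sum_i\sum_{j\in\mathcal N_i}\operatorname{tr}\big(S_{ij}E_{ij}s_is_i^\top E_{ij}^\top\big)\le0\qquad\text{for all symmetric }S_{ij}=-S_{ji}.
$$

This forces $E_{ij}s_is_i^\top E_{ij}^\top=E_{ji}s_js_j^\top E_{ji}^\top$ and $\mathcal J(s)\le0$. But then $s\in\mathcal T(U)$ for some orthogonal $U$, which is a contradiction.

(c) On any cover, the terms containing $S_{vw}$ cancel on the null space of the coupling constraints. The reduced Hessian is therefore positive definite, uniformly in $\mathcal H$. To solve a system with matrix $K_{\mathcal H}$, satisfy the constraints by the right inverse, solve for the null-space component with the reduced Hessian, and recover the multipliers by the transposed right inverse. All three steps are bounded uniformly in $\mathcal H$. $\blacksquare$

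**Remark 1 (Second-order conditions).** Assumption 1 ii) in [1] requires each $H_i$ to be positive definite on the null space of the local equality constraints. This gives the second part of iii) with $S_{ij}=0$. Theorem 1 shows that such a subsystem-wise condition is necessary for uniform regularity, once active inequalities are included and quadratic costs may be shifted between neighbors. Uniform LICQ holds, for example, if the rows of $G_i$ and of all $E_{ij}$, $j\in\mathcal N_i$, are linearly independent for each $i$. A related characterization for unconstrained QPs with scalar variables is [14, Theorem 11]. $\square$

### D. A lower bound for all decentralized methods

The next lemma turns a dual certificate into a linearized solution which is excited at one place and decays by exactly $r^\star$ per hop.

**Lemma 5 (Slowly decaying solution).** Let Assumption 1 hold and let $0<r^\star<1$. There are $i_0\in\mathcal S$ and $c_2\in(0,1]$ with the following property. For each $t\ge1$, there are matrices $V_i$ with columns in $\mathcal L_i$ and $\|V_i\|_F\le1$, and orthogonal matrices $U_{ij}=U_{ji}^\top$, such that

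$$
\Big\|V_{i_0}-\sum_e\Theta_e\Delta_eU_e\Big\|_F\ge c_2(r^\star)^t\tag{11}
$$

for every finite sum of the following kind. The matrices $\Theta_e$ are arbitrary, each $\Delta_e$ is one of the mismatches $\Delta_{ij}\doteq C_{ij}V_i-C_{ji}V_jU_{ji}$, and each $U_e$ is a product of at most $t$ of the $U_{ij}$. $\square$

*Proof.* Put $r=r^\star$ and take $X$ from Lemma 1, scaled such that $\sum_i\operatorname{tr}X_i=1-r^2$. Let $q$ be an integer which bounds all $\dim p_i$ and all $2m_{ij}$. By (6), there are matrices $Y_{ij}$ with $q$ columns such that

$$
Y_{ij}Y_{ij}^\top=\frac{X_{ij}-r^2X_{ji}}{1-r^4},\qquad\text{and hence}\qquad X_{ij}=Y_{ij}Y_{ij}^\top+r^2Y_{ji}Y_{ji}^\top .
$$

Factor $X_i=\Phi_i\Phi_i^\top$ with $2q$ columns. Then $C_{ij}\Phi_iO_{ij}=[Y_{ij}\ \ rY_{ji}]$ for orthogonal matrices $O_{ij}$. Set

$$
V_i\doteq[\Phi_i\ \ r\Phi_i\ \cdots\ r^{2t+2}\Phi_i],\qquad\hat O_{ij}\doteq\operatorname{diag}(O_{ij},\dots,O_{ij}).
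$$

We call the column blocks layers $0,\dots,2t+2$. Our scaling gives $\|V_i\|_F\le1$. Layer $\ell$ of $C_{ij}V_i\hat O_{ij}$ is $[r^\ell Y_{ij}\ \ r^{\ell+1}Y_{ji}]$.

Let $\Sigma=\Sigma^\top$ be the permutation matrix which swaps the second half of each layer with the first half of the next layer, cyclically. Then $C_{ji}V_j\hat O_{ji}\Sigma$ and $C_{ij}V_i\hat O_{ij}$ agree outside layers $0$ and $2t+2$. With $U_{ji}\doteq\hat O_{ji}\Sigma\hat O_{ij}^\top$, every $\Delta_{ij}$ is thus supported in these two layers.

Right multiplication by any $U_{ij}$ moves the support by at most one layer in the cyclic order. Every $\Delta_eU_e$ therefore vanishes in layer $t+1$, where $V_{i_0}$ equals $r^{t+1}\Phi_{i_0}$. Choose $i_0$ with $X_{i_0}\ne0$ and set $c_2\doteq r\|\Phi_{i_0}\|_F$. $\blacksquare$

**Lemma 6 (Lower bound).** Let Assumptions 1 and 2 hold. There is a constant $c_0>0$ such that, for all $t\ge1$ and $n_b\ge0$, there is a cover on which every $t$-round method with $n_b$ global bits has error at least $c_0(r^\star)^t$. $\square$

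*Proof.* In (a), we construct a cover with random data. In (b), we show that many nodes cannot infer their solution from nearby data. In (c), we remove the global bits, and in (d), we return to the nonlinear problem.

We may assume $r^\star>0$. Then $\mathcal G$ has a cycle by Lemma 1, and $r^\star<1$ by Theorem 1. Take $V_i$ and $U_{ij}$ from Lemma 5, let $q$ bound all $\dim p_i$, and put $\varrho\doteq c_2(r^\star)^t\le1$. The construction has three parameters, which are chosen in this order: a noise level $\omega\in(0,1]$, specified in (d); an accuracy $\delta\le1/2$, specified in (b); and an integer $k$, specified in (c).

(a) Take $\Xi$ and $\Pi_{ij}$ from Lemma 4. Consider all pairs $(i,g)$, where $i\in\mathcal S$ and $g$ is an $N\times N$ permutation matrix. Join $(i,g)$ to $(j,\Pi_{ji}g)$ for $j\in\mathcal N_i$, and let $\mathcal H_0$ be a connected component. It is a cover. Like $\mathcal G$, it has at least as many links as nodes, so some link $\{v_0,w_0\}$ lies on a cycle.

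Arrange $4(t+1)k$ copies of $\mathcal H_0$ in a ring. Delete $\{v_0,w_0\}$ in each copy and join $v_0$ to the node $w_0$ of the next copy. The result is a connected cover $\mathcal H$. Each node $v$ keeps its label $g_v$, and $g_w=\Pi_{wv}g_v$ holds on every link.

Divide the ring into $k$ blocks of $4(t+1)$ consecutive copies. Call $v$ *inner* if $\pi(v)=i_0$ and if $v$ lies in the middle $2(t+1)$ copies of its block. There are $|\mathcal H|/(2S)$ inner nodes, equally many in each block. All nodes within distance $t+1$ of an inner node belong to its block.

Draw independent standard Gaussian vectors $\eta\in\mathbb R^N$, one per block, and an independent standard Gaussian vector $\zeta$ of the same size as $d$. Using the vector $\eta$ of the block of $v$, define

$$
u_v\doteq V_{\pi(v)}\Xi g_v\eta\in\mathcal L_{\pi(v)},\qquad d\doteq Du+\omega\zeta .
$$

The families $\{(u_v,d^{v,t})\mid v\text{ inner}\}$ of different blocks are independent. Moreover, $\mathbb E\|u_v\|^2\le2$ for all $v$.

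(b) Fix an inner node $v$. Consider a link $e=(w,w')$ with $w$ within distance $t$ of $v$, and let $(i,j)=(\pi(w),\pi(w'))$. Then $g_w=\Pi_eg_v$, where $\Pi_e$ is a product of at most $t$ link permutations. Consequently,

$$
(Du)_{ww'}=\tilde\Delta_e\,g_v\eta,\qquad\tilde\Delta_e\doteq(C_{ij}V_i\Xi-C_{ji}V_j\Xi\Pi_{ji})\Pi_e .
$$

Let $U_e$ be the corresponding product of orthogonal matrices. Applying Lemma 4 factor by factor gives $\|\tilde\Delta_e-\Delta_{ij}U_e\Xi\|_F=O((t+1)\delta)$.

All variables are centered and jointly Gaussian. Thus $\mathbb E[u_v\mid d^{v,t}]=\sum_e\Theta_ed_e$ for some matrices $\Theta_e$, where each link of $d^{v,t}$ occurs once. The conditional covariance of $u_v$ is not random, and its trace is

$$
\Big\|V_{i_0}\Xi-\sum_e\Theta_e\tilde\Delta_e\Big\|_F^2+\omega^2\sum_e\|\Theta_e\|_F^2 .\tag{12}
$$

If some $\|\Theta_e\|_F$ exceeds $1/\omega$, then (12) exceeds $1$. Otherwise, (11) and $\Xi\Xi^\top\succeq(1-\delta)I$ show that the first norm in (12) is at least

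$$
\sqrt{1-\delta}\,\varrho-c(t)\,\delta/\omega .
$$

Here, $c(t)$ depends only on $t$ and on the nominal NLP, because the number of links in $d^{v,t}$ is bounded in terms of $t$ and the degrees of $\mathcal G$. Choose $\delta$ such that this lower bound is at least $\varrho/2$.

In both cases, the conditional standard deviation of $u_v$ is at least $\varrho/(2\sqrt q)$ in some direction. A scalar Gaussian gives probability at most $1/\sqrt{2\pi}<0.4$ to any interval whose length is one standard deviation. Hence every measurable function $\hat u_v$ of $d^{v,t}$ satisfies

$$
\mathbb P\big(\|\hat u_v-u_v\|\ge\varrho/(4\sqrt q)\big)\ge0.6.\tag{13}
$$

(c) Take any method on $\mathcal H$ and any $\tau>0$, and run the method on the data $\tau d$. First freeze the global message at a value $\bar\chi$ and set

$$
\hat u_v\doteq\big(\phi_v(\bar\chi,\tau d^{v,t})-p_v^\star\big)/\tau .
$$

In each block, consider the fraction of inner nodes for which the event in (13) occurs. These $k$ fractions are independent, lie in $[0,1]$, and have means of at least $0.6$. By Hoeffding's inequality, their average is below $0.1$ with probability at most $\exp(-k/2)$.

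Choose $k$ such that $2^{n_b}\exp(-k/2)\le0.1$, and take a union bound over $\bar\chi$. With probability at least $0.9$, the actual output then satisfies

$$
\|(\hat p(\tau d)-p^\star)/\tau-u\|\ge c_3\varrho\sqrt{|\mathcal H|},\qquad c_3\doteq(320\,Sq)^{-1/2}.\tag{14}
$$

(d) By Markov's inequality, there is a constant $c_4$, depending only on the nominal NLP, such that $\|\zeta\|$ and $\|d\|$ are both at most $c_4\sqrt{|\mathcal H|}$ with probability at least $0.9$. For each $\tau$, there is thus a realization with $d\neq0$ which satisfies these bounds and (14).

Since $A_vu_v=0$, we have $K_{\mathcal H}^{-1}(0,d)=u+\omega K_{\mathcal H}^{-1}(0,\zeta)$. For small $\tau$, (4) and (14) give

$$
\frac{\|\hat p(\tau d)-p(\tau d)\|}{\tau}\ge(c_3\varrho-\omega\kappa c_4)\sqrt{|\mathcal H|}-O(\tau|\mathcal H|).
$$

Take $\omega\doteq\min\{1,c_3\varrho/(2\kappa c_4)\}$, which depends on neither $\delta$ nor $k$. Divide by $\|d\|\le c_4\sqrt{|\mathcal H|}$ and let $\tau\to0$. The error of the method is at least $c_3\varrho/(2c_4)$, so the claim holds with $c_0\doteq c_2c_3/(2c_4)$. $\blacksquare$

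### E. The optimal local rate

Let $e^\star(t,n_b)$ be the supremum, over all covers, of the infimal error of $t$-round methods with $n_b$ global bits. Combining the previous statements gives the main result.

**Theorem 2 (Optimal rate per communication round).** Let Assumptions 1 and 2 hold. Then $r^\star<1$ and the following statements hold.

i) For every $r\in(r^\star,1)$, there are symmetric penalty matrices for which Algorithm 1 converges locally and satisfies (9) on all covers. The radius $\varepsilon$ and the constant $c_1$ do not depend on the cover.

ii) There is a constant $c_0>0$ such that $e^\star(t,n_b)\ge c_0(r^\star)^t$ for all $t\ge1$ and $n_b\ge0$.

iii) For every sequence of bit budgets $n_b(t)$,

$$
\lim_{t\to\infty}e^\star\big(t,n_b(t)\big)^{1/t}=r^\star.\qquad\square
$$

*Proof.* Theorem 1 gives $r^\star<1$. Statements i) and ii) are Lemmas 3 and 6. Started at $p^0=p^\star$, the first $t$ iterations of Algorithm 1 form a $t$-round method without global bits. By (4) and (9), its error is at most $2\kappa c_1r^t$ on every cover. Since $r\in(r^\star,1)$ is arbitrary, iii) follows. $\blacksquare$

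### F. Communication requirements and discussion

Only Step 2 of Algorithm 1 communicates. It sends $2n_c$ floats per round, the same amount as one inner iteration in [1]. There is no inner stopping criterion, and each subsystem solves one linear system per round. By Theorem 2, the worst-case factor over covers cannot be improved by inner loops, momentum, exact local NLP solutions, or the exchange of Hessians. Neither can it be improved by a fixed number of finite-precision global scalars per round.

**Remark 2 (Superlinear convergence).** Suppose that every $C_{ij}$ maps $\mathcal L_i$ onto $\mathbb R^{2m_{ij}}$. The orthogonal projectors onto the $\mathcal L_i$ then satisfy (6) for small $r$, so $r^\star>0$. Under Assumption 2, no error bound for such a problem can be both superlinear in the number of rounds and uniform over covers, regardless of the rate in the outer iterations. $\square$

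**Remark 3 (Computing the penalties).** Bisection over the LMI (5) yields $r^\star$, and each variable $W_{ij}$ is shared by only two subsystems. Parts (c)–(e) in the proof of Lemma 2 then give the penalties link by link. The design requires derivatives at a nominal solution, such as an MPC setpoint. Because (7) is strict, the penalties remain valid under small changes of these derivatives. They may be indefinite, so Step 3 computes a stationary point of the local QP, which need not be a minimizer. $\square$

**Remark 4 (Scope of the lower bound).** The cover in Lemma 6 depends on $t$ and $n_b$, and we do not bound its size. Faster convergence may be possible on one particular network or on a restricted family such as planar grids. Theorem 2 concerns the Euclidean norm of the primal-dual error, and it makes no claim about convergence from remote initializations. $\square$

## IV. Analytical example

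Let $\mathcal G$ be any connected 3-regular graph. Each subsystem has $x_i\in\mathbb R^3$, shares one component with each neighbor, and has no local constraints. Its objective is $x_i^\top Hx_i/2$, where $H$ has the eigenvalue $\theta^2$ on $\mathbf 1\doteq(1,1,1)$ and the eigenvalue $1$ on $\mathbf 1^\perp$, with $0<\theta<1$.

For a scalar penalty $R_{ij}=\rho>0$, the incoming errors $(B_{ij}C_{ij}u)_j$ are mapped to the outgoing errors $(B_{ji}C_{ij}u)_j$ by

$$
(\rho I-H)(\rho I+H)^{-1}.\tag{15}
$$

For $\rho=\theta$, the eigenvalues of (15) are $\bar r\doteq(1-\theta)/(1+\theta)$ on $\mathbf 1$ and $-\bar r$ on $\mathbf 1^\perp$. Hence $r^\star\le\bar r$.

For the converse, keep $\rho=\theta$. Let $X_i$ be the covariance of a random $u\in\mathcal L_i$ whose incoming errors have the covariance

$$
\tfrac12\mathbf 1\mathbf 1^\top+\tfrac34\big(I-\tfrac13\mathbf 1\mathbf 1^\top\big).
$$

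On each link, the incoming and outgoing errors are then uncorrelated, with variances $1$ and $\bar r^2$. In the link coordinates $(B_{ij}z,B_{ji}z)$, we obtain $X_{ij}=\operatorname{diag}(1,\bar r^2)$ and $X_{ji}=\operatorname{diag}(\bar r^2,1)$. These matrices satisfy (6) with $r=\bar r$, and thus

$$
r^\star=\frac{1-\theta}{1+\theta}.
$$

This is the classical Peaceman–Rachford factor [5]. Theorem 2 shows that, for these subsystems, no decentralized method improves on it uniformly over covers.

The Kalman-type rule for trees [12], which corresponds to min-sum message passing, selects a different penalty. It makes the outgoing error on each link independent of the incoming error on that link, so the diagonal of (15) must vanish. This means

$$
\frac{1-\rho}{1+\rho}=\frac12\cdot\frac{\rho-\theta^2}{\rho+\theta^2},
$$

which forces $\rho\ge1/3$. An error which is equal in all messages then decays with the factor $(\rho-\theta^2)/(\rho+\theta^2)\ge1-6\theta^2$. As $\theta\to0$, the tree rule needs at least of order $\theta^{-2}$ rounds per digit of accuracy, whereas the optimal penalty needs of order $\theta^{-1}$.

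Finally, add $\alpha\sigma_{ij}(E_{ij}x_i)^2/2$ to $f_i$ for each $j\in\mathcal N_i$. For large $|\alpha|$, some subsystems become non-convex. This shift only changes the link coordinates, so $r^\star$ stays the same and the optimal penalties above become $R_{ij}=\theta-\alpha\sigma_{ij}$. This illustrates why Lemma 2 allows indefinite penalties which differ at the two ends of a link.

## V. Conclusion and outlook

For non-convex programs with pairwise linear coupling and a minimizer which is regular uniformly over graph covers, one sparse LMI gives the exact optimal worst-case local rate per communication round. Its feasible points yield penalty matrices for a single-loop SQP method, and its dual certificates yield networks on which no decentralized method is faster. Open questions include learning the penalties online, the optimal rate on planar networks, and solutions without strict complementarity.
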